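# Sharp Size and Sample Lowerbounds for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier Neural Operators (FNOs) are widely used to learn maps between function spaces. A basic question is how many samples it takes to learn an operator that FNOs of size $m$ approximate to accuracy $m^{-\alpha}$. The optimal exponent of convergence in the sample size was known only to lie between $\frac{\alpha}{2\alpha+16}$ and $\frac12$. We show that for non-degenerate input distributions it equals $\min\{\frac{\alpha}{6},\frac12\}$, and that under Gaussian noise it becomes $\frac{\alpha}{2\alpha+6}$.

These results come from determining how large an FNO must be to fit $n$ random labels below the noise level. The answer is $m=\Theta(n^{1/6})$. The construction uses integration over the spatial domain to read many stored digits at once. It lets an FNO memorize polynomially more labels than any ordinary ReLU net with the same depth and number of parameters.

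## 1 Introduction

Operator learning replaces repeated calls to a PDE solver by one trained model that maps the data of the equation to its solution. Every training example costs a solve or an experiment, so the number of examples often decides whether the approach is worthwhile.

That number depends on the class of targets. Lipschitz operators can be learned only at sub-algebraic rates, while holomorphic operators admit algebraic ones (Kovachki et al., 2024; Liu, 2026; Hoang et al., 2026). Kovachki et al. (2024) proposed a class defined by the architecture itself: the operators that the FNO of Li et al. (2021) approximates at an algebraic rate $\alpha$. They proved that it can be learned from polynomially many samples. The survey of Brugiapaglia et al. (2026, Section 3) records the optimal exponent as an open problem. It also leaves open whether the loss in the known rate for small $\alpha$ is intrinsic or due to the estimator.

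We approach this problem through the fitting of noise. Building on Bubeck & Sellke (2023), Mukherjee & Roy (2024) gave a size lowerbound for DeepONets by the following reasoning. A model whose training error is below the noise level must correlate with the noise, and a cover of its weights limits that correlation. Their argument needs no isoperimetry, so it applies to function-valued inputs. We carry it over to FNOs and prove a matching converse. The converse gives sample lowerbounds: if an architecture can fit arbitrary labels on many regions, a learner has to visit each of them.

**Theorem 1.1 (Informal Statement of Theorems 4.1–4.3).** *Consider ReLU FNOs with width, depth and number of modes at most $m$ and weights at most $e^m$, and a non-degenerate input distribution. Fitting $n$ random labels below the noise level takes size $m=\Theta(n^{1/6})$. The operators that these FNOs approximate at rate $m^{-\alpha}$ have optimal sampling exponent $\min\{\alpha/6,1/2\}$ for exact samples, and $\alpha/(2\alpha+6)$ for noisy samples.*

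The difficulty is to reach the sixth power. These FNOs have $O(m^4)$ parameters and depth $m$. An ordinary ReLU net with those resources has VC dimension $O(m^5\log m)$, however large its weights (Bartlett et al., 2019). So no emulation of such a net can prove the theorem. We gain the missing factor by letting each point of the spatial domain test a different guess for the next $\Theta(m)$ digits of a stored weight. One integration then sends the correct guess to every point.

### 1.1 The Formal Setup of FNOs

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $V=L^2(\mathbb T^d;\mathbb R)$. We write $\hat v(k)$ for Fourier coefficients, $\langle v\rangle=\hat v(0)$ for the mean, and $\mathbf 1\in V$ for the constant function. Put $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=t_+-(t-1)_+$.

A Fourier layer of width $w$ and cutoff $\kappa$ acts on $v:\mathbb T^d\to\mathbb R^w$ by
$$v\mapsto (Wv+\mathcal Rv+b)_+,\qquad \widehat{\mathcal Rv}(k)=\begin{cases}R(k)\hat v(k),&|k|_\infty<\kappa,\\0,&\text{otherwise.}\end{cases}$$
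Here $W\in\mathbb R^{w\times w}$, $R(k)\in\mathbb C^{w\times w}$ and $R(-k)=\overline{R(k)}$. Two conventions for the bias are in use, and we treat both. A *constant bias* is a vector in $\mathbb R^w$. A *variable bias* is a real trigonometric polynomial with frequencies $|k|_\infty<\kappa$.

An FNO consists of a pointwise linear map $\mathbb R\to\mathbb R^w$, then a sequence of Fourier layers, then a pointwise linear map $\mathbb R^w\to\mathbb R$. Let $\mathrm{FNO}(w,L,\kappa,B)$ be the set of FNOs with width at most $w$, at most $L$ layers, cutoff at most $\kappa$, and all real parameters in $[-B,B]$. The FNOs *of size $m$* are
$$\mathcal N_m=\mathrm{FNO}\big(m,\ m,\ \lfloor m^{1/d}\rfloor,\ e^m\big).$$

## 2 Related Works

Let $\beta^\star$ be the optimal exponent for recovering the above class in mean square from exact samples (Definitions 1 and 3 below). To our knowledge, the best earlier estimate is the following.

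**Theorem 2.1 (Kovachki et al., 2024; Grohs et al., 2025; see Brugiapaglia et al., 2026, Theorem 5).** *For suitable input distributions on a compact, convex, infinite-dimensional set,*
$$\frac{\alpha}{2\alpha+16}\le\beta^\star\le\frac12 .$$

*Firstly,* these bounds meet for no finite $\alpha$. We show that the lower one is never sharp, and that the upper one is sharp exactly when $\alpha\ge3$. *Secondly,* the bound $1/2$ comes from hiding one bump between the samples, following the line of work of Grohs & Voigtlaender (2024). The dependence on $\alpha$ is determined by how many bumps an FNO can control independently, and we find that number. *Thirdly,* Theorem 2.1 concerns exact data. Brugiapaglia et al. also ask for operator learning rates that are explicit in the noise level, in the sense of DeVore et al. (2025). Theorem 4.3 gives such rates for this class.

Several of our tools are known. Lemma 5.1 is essentially Proposition 3.9 of Kovachki et al. (2024). Storing labels in the digits of weights is the bit extraction method of Bartlett et al. (1998; 2019), used for optimal memorization by Vardi et al. (2022) and Yang & Yang (2026). Base-four encodings with gaps appear in Siegelmann & Sontag (1995). Koiran & Sontag (1998) showed for recurrent nets that reusing weights can increase capacity. The statistical steps use standard methods (Tsybakov, 2009). The new ingredient is the construction in Lemmas 5.2 and 5.3.

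**Organization.** Section 3 gives the definitions and Section 4 the main theorems. Section 5 states and proves the lemmas, and Section 6 deduces the theorems. Section 7 treats FNOs evaluated on a grid. Section 8 lists what remains open.

## 3 Our Setup

Fix a compact set $\mathcal K\subset V$ and a probability measure $\rho$ on it. For $f:\mathcal K\to V$ and $1\le p<\infty$, let $\|f\|_\infty=\sup_u\|f(u)\|_V$ and $\|f\|_p^p=\int\|f(u)\|_V^p\,d\rho(u)$.

**Definition 1 (Target Operators).** For $\alpha>0$,
$$U^\alpha=\Big\{f\in C(\mathcal K;V):\ \|f\|_\infty\le1,\ \ \inf_{\Psi\in\mathcal N_m}\|f-\Psi\|_\infty\le m^{-\alpha}\ \text{ for all }m\ge1\Big\}.$$

This set is closed and stable under multiplication by numbers in $[0,1]$. It therefore equals the unit ball of its gauge, which is the class $K^\alpha_{\mathsf{FNO}}(\mathcal K)$ of Brugiapaglia et al. (2026).

**Definition 2 (Non-Degenerate Inputs).** We call $\rho$ non-degenerate if there are $c_0\in(0,1]$ and functionals $\tau,\chi$ such that
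$$\rho\big(\chi(u)=1,\ \tau(u)\in I\big)\ge c_0|I|\qquad\text{for every interval }I\subset[0,1].$$
The functionals must have the following form.

- $\tau(u)$ is an affine function of $|\hat u(k_0)|$, for some $k_0\in\mathbb Z^d$.
- For variable biases, $\chi\equiv1$.
- For constant biases, $\chi(u)=\operatorname{clip}\big(\lambda\min_{1\le i\le d}|\hat u(k_i)|-1\big)$, for some $\lambda>0$ and linearly independent $k_1,\dots,k_d\in\mathbb Z^d$.

Thus one Fourier amplitude must be spread over an interval. With constant biases an FNO commutes with translations, so we also ask that the inputs vary in all $d$ directions. Some such hypothesis is needed, since a point mass can be learned from one sample.

From now on $\rho$ is non-degenerate. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $d,\mathcal K,\alpha,p$, the data of Definition 2, and the noise covariance below.

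**Definition 3 (Minimax Errors).** For exact samples, let
$$s_{n,p}=\inf_{u_1,\dots,u_n\in\mathcal K}\ \inf_{D}\ \sup_{f\in U^\alpha}\big\|f-D(f(u_1),\dots,f(u_n))\big\|_p ,$$
where $D$ is an arbitrary map. Put $\beta^\star=\sup\{\beta:\sup_n n^\beta s_{n,2}<\infty\}$.

For noisy samples the data are $f(u_i)+\sigma\eta_i$, where the $\eta_i$ are independent centered Gaussians in $V$ with covariance $\Sigma$. We define $\tilde s_n(\sigma)$ in the same way, using the expected $\|\cdot\|_2$ error. We assume $\mathbf 1\in\Sigma^{1/2}V$, so that constant shifts of the output cannot be read off exactly.

**Definition 4 (Capacity).** $\mathrm{Cap}(\mathcal F)$ is the largest $N$ for which there are inputs $u_1,\dots,u_N\in\mathcal K$ such that every $y\in\{0,1\}^N$ is realized as $\Psi(u_i)=y_i\mathbf 1$ by some $\Psi\in\mathcal F$.

**Definition 5 (Tables).** Let $\omega(t)=\operatorname{clip}(2-8|t-\frac14|)$. It vanishes outside $(0,\frac12)$ and equals $1$ on $[\frac18,\frac38]$. Given an origin $s\in[0,1]$ and a step $h\in(0,1]$, put $\xi(u)=(\tau(u)-s)/h$. The *table* of length $N$ with entries $y\in\{0,1\}^N$ is
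$$f_y(u)=\sum_{i=0}^{N-1}y_i\,\min\{\omega(\xi(u)-i),\ \chi(u)\}\ \mathbf 1 .$$
Its $i$-th *cell* is $\{u:\xi(u)\in[i,i+1)\}$. Its $i$-th *plateau* is $P_i=\{u:\chi(u)=1,\ \xi(u)-i\in[\frac18,\frac38]\}$.

The $i$-th summand vanishes outside the $i$-th cell, and $f_y=y_i\mathbf 1$ on $P_i$. If $s+Nh\le1$, then
$$\rho(P_i)\ge c_0h/4. \tag{1}$$

**An Example of a Non-Degenerate Distribution.** Let $u=\bar u+\sum_jZ_je_j$, with $Z_j$ independent and uniform on $[-1,1]$, $e_1\ne0$ and $\sum_j\|e_j\|_V<\infty$. Choose $k_0$ with $\hat e_1(k_0)\neq0$, and let $v_0$ be in the support of $v=u-Z_1e_1$.

The map $z\mapsto|z\hat e_1(k_0)+\hat v(k_0)|$ is $|\hat e_1(k_0)|$-Lipschitz and is constant on no interval. For all $v$ near $v_0$ its range on $[-1,1]$ contains one fixed interval. This gives Definition 2 for variable biases.

For constant biases, suppose also that the frequencies present in the $e_j$ span $\mathbb R^d$, and choose $k_1,\dots,k_d$ among them. Almost surely all $\hat u(k_i)\ne0$. So we can choose $v_0$, and restrict $z$ to a subinterval, so that these coefficients stay away from zero. The same argument then applies.

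## 4 The Main Theorems

**Theorem 4.1 (The Size Needed to Fit Noise).**

*(a) There is $C_0$ such that, whenever $w,L,\kappa\ge C_0$ and $C_0\log(wL\kappa)\le\log B\le\min\{w,L\}$,*
$$\mathrm{Cap}\big(\mathrm{FNO}(w,L,\kappa,B)\big)\asymp\kappa^dw^2L^2\log B .$$
*In particular $\mathrm{Cap}(\mathcal N_m)\asymp m^6$ for large $m$.*

*(b) Let $u_1,\dots,u_n\sim\rho$ and uniform signs $z_1,\dots,z_n$ be independent, so that the noise level is $1$. Put*
$$E(m,n)=\mathbb E\inf_{\Psi\in\mathcal N_m}\frac1n\sum_{i=1}^n\|\Psi(u_i)-z_i\mathbf 1\|_V^2,\qquad \epsilon_0=\frac{c_0}{32}.$$
*Then $E(m,n)\ge1-\epsilon_0/2$ if $m\le cn^{1/6}$, and $E(m,n)\le1-\epsilon_0$ if $m\ge Cn^{1/6}$.*

The next theorem answers the open question.

**Theorem 4.2 (Exact Samples).** *Let $\alpha>0$ and $1\le p<\infty$. For all large $n$,*
$$s_{n,p}\asymp n^{-\alpha/6}\quad\text{if }\alpha p<6,\qquad\qquad s_{n,p}\asymp\Big(\frac{\log n}{n}\Big)^{1/p}\quad\text{if }\alpha p=6 .$$
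*If $\vartheta=\alpha-6/p>0$, then*
$$c\,n^{-1/p}(\log n)^{-\vartheta/2}\le s_{n,p}\le C\,n^{-1/p}(\log n)^{-\vartheta/6}.$$
*In particular, $\beta^\star=\min\{\alpha/6,\ 1/2\}$.*

The proof shows that the lowerbounds also hold for deterministic adaptive sampling, and that independent samples from $\rho$ attain the optimal exponent.

**Theorem 4.3 (Noisy Samples).** *Let $n$ be large, let $0<\sigma\le\sqrt n$, and put $\delta=(\sigma^2/n)^{\alpha/(2\alpha+6)}$. With constants independent of $n$ and $\sigma$,*
$$\tilde s_n(\sigma)\asymp s_{n,2}+\delta\quad\text{if }\alpha\le3,\qquad\qquad c\,\delta\le\tilde s_n(\sigma)\le C(n^{-1/2}+\delta)\quad\text{if }\alpha>3 .$$
*In particular, for every fixed $\alpha>0$ and $\sigma>0$, we have $\tilde s_n(\sigma)\asymp n^{-\alpha/(2\alpha+6)}$.*

## 5 Lemmas Towards Proving the Main Theorems

**Lemma 5.1.** *For $B\ge1$ and $0<\epsilon\le1$, the class $\mathrm{FNO}(w,L,\kappa,B)$ has an $\epsilon$-cover in $\|\cdot\|_\infty$ of log-cardinality at most*
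$$C\kappa^dw^2L\,\big(L\log(2w\kappa B)+\log(1/\epsilon)\big).$$
*Consequently $U^\alpha$ has an $\epsilon$-cover, contained in $U^\alpha$, of log-cardinality at most $C\epsilon^{-6/\alpha}$.*

We describe FNOs as programs. A *register* is a real function $v$ on $\mathbb T^d$, stored in two channels as $v_+$ and $(-v)_+$. A *scalar* is a register that is constant in $x$. One layer can copy registers. It can also form affine combinations of registers and of their images under Fourier multipliers, or the positive parts of such combinations. The mean is a Fourier multiplier. Absolute values, minima of two registers and clipping each take $O(1)$ layers.

**Lemma 5.2.** *Let $A_0,\mu\in(0,1]$. Suppose the registers hold*

- *a scalar $A\in[A_0,1]$;*
- *a scalar $Z=A\sum_{j\ge1}y_j4^{-j}$, with all $y_j\in\{0,1\}$;*
- *a field $\zeta:\mathbb T^d\to[0,1]^q$ that takes each value in $\{0,1\}^q$ on a set of measure at least $\mu$.*

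*Then $O(1)$ layers with $O(q)$ registers compute exactly the scalars $y_1,\dots,y_q$ and $Z'=A\sum_{j\ge1}y_{q+j}4^{-j}$. Their weights depend only on $q,A_0,\mu$ and are $O(4^q/(A_0\mu))$.*

This is the step where the spatial domain does the work of $2^q$ neurons.

**Lemma 5.3.** *There is an integer $C_1$ with the following property. Let $w,T,\nu,q$ be powers of two with $q\le\min\{w,T\}$ and $wT\nu^d\le2^q$. Then every table of length at most $\nu^dw^2T^2q$ and step $h\ge2^{-qT}$ agrees on $\mathcal K$ with an element of $\mathrm{FNO}(C_1w,C_1T,C_1\nu,2^{C_1q})$.*

*Consequently there are $c_1\in(0,1]$ and $m_0$ such that, for $m\ge m_0$, every table of length at most $c_1m^6$ and step at least $2^{-c_1m^2}$ belongs to $\mathcal N_m$.*

We enlarge $m_0$ so that $2\le c_1m^6\le2^{c_1m^2}$ for $m\ge m_0$. Then the step $h=1/N$ is allowed for every length $N\le c_1m^6$.

**Lemma 5.4.** *Let $\mathcal D$ be a finite set of powers of two. For $m\in\mathcal D$, let $f^{(m)}\in\mathcal N_m$ satisfy $\|f^{(m)}\|_\infty\le1$. Then, with $c_\alpha=2^{-\alpha}(1-2^{-\alpha})$,*
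$$c_\alpha\sum_{m\in\mathcal D}m^{-\alpha}f^{(m)}\in U^\alpha .$$

**Lemma 5.5.** *Let $\epsilon_j=2^{-j}$ for $j\ge0$. With probability at least $1/2$ over independent $u_1,\dots,u_n\sim\rho$, all $f,g\in U^\alpha$ satisfy*
$$\|f-g\|_p^p\le\frac Cn\sum_{i=1}^n\|f(u_i)-g(u_i)\|_V^p+C\sum_{j:\ 5\epsilon_j<\|f-g\|_\infty}\epsilon_j^p\min\Big\{1,\frac{\epsilon_j^{-6/\alpha}}n\Big\}. \tag{2}$$

### 5.1 Proofs of the Lemmas

#### 5.1.1 Proof of Lemma 5.1

Pad the width and the cutoff with zeros. Fix the depth, at a cost of $\log L$ in the log-cardinality. There are $O(\kappa^dw^2L)$ real parameters.

Put $S=3w(2\kappa)^d$ and $R_0=1+\sup_{\mathcal K}\|u\|_V$. By Parseval's identity, each of the at most $L+2$ affine maps has linear part and bias of norm at most $SB$. Moving every parameter by at most $t$ moves each of these by at most $St$.

Let $v_\ell$ and $v'_\ell$ be the states after $\ell$ maps, for the two parameter vectors. The ReLU is $1$-Lipschitz and fixes $0$, so
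$$1+\|v_\ell\|\le(2SB)^\ell R_0,\qquad \|v_\ell-v'_\ell\|\le SB\|v_{\ell-1}-v'_{\ell-1}\|+St(1+\|v_{\ell-1}\|).$$
By induction, $\|v_\ell-v_\ell'\|\le t(2SB)^\ell R_0$. A parameter grid of spacing $t=\epsilon(2SB)^{-L-2}/R_0$ gives the first claim.

For the second, take $m=\lceil(5/\epsilon)^{1/\alpha}\rceil$. An $\epsilon/5$-cover of $\mathcal N_m$ is an $\epsilon/2$-cover of $U^\alpha$. Its log-cardinality can be taken at most $Cm^4(m^2+\log(5/\epsilon))\le C\epsilon^{-6/\alpha}$. Choose one point of $U^\alpha$ in each ball that meets $U^\alpha$. ∎

#### 5.1.2 Proof of Lemma 5.2

Compute pointwise $\gamma_j=\min\{\zeta_j,A\}\in[0,A]$, and then
$$\Delta=\Big|4^qZ-\sum_{j=1}^q4^{q-j}\gamma_j\Big|+\sum_{j=1}^q4^{q-j}\min\{\gamma_j,A-\gamma_j\},\qquad F_j=\Big(\gamma_j-\frac A2-\Delta\Big)_+ .$$
Note that
$$4^qZ=A\sum_{j\le q}4^{q-j}y_j+Z',\qquad 0\le Z'\le A/3. \tag{3}$$

Fix $x$. Let $e_j=1$ if $\gamma_j(x)>A/2$, and $e_j=0$ otherwise. Then $|\gamma_j(x)-Ae_j|=\min\{\gamma_j(x),A-\gamma_j(x)\}$. The triangle inequality and (3) give
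$$\Delta(x)\ge\Big|A\sum_{j\le q}4^{q-j}(y_j-e_j)+Z'\Big| .$$
If $e\ne(y_1,\dots,y_q)$, the sum is a nonzero integer, and so $\Delta(x)\ge2A/3$.

Now $F_j(x)>0$ forces both $e_j=1$ and $\Delta(x)<A/2$. It therefore forces $y_j=1$. Hence $F_j\equiv0$ when $y_j=0$.

Suppose instead that $y_j=1$. On the set where $\zeta=(y_1,\dots,y_q)$ we have $\gamma=A\zeta$ and $\Delta=Z'\le A/3$, so $F_j\ge A/6$. Hence $\langle F_j\rangle\ge A_0\mu/6$.

In both cases
$$y_j=\operatorname{clip}\Big(\frac{6\langle F_j\rangle}{A_0\mu}\Big).$$
Finally, (3) gives $Z'=4^qZ-\sum_{j\le q}4^{q-j}\min\{y_j,A\}$. These formulas have the stated cost. ∎

#### 5.1.3 Proof of Lemma 5.3

Put $M=\nu^d$, and pad the table with zeros to length $N=Mw^2T^2q$. This is a power of two, and $N\le2^{3q}$.

**Step 1: three pointwise subroutines.**

*Gating.* For $e\in\{0,1\}$ and $|v|\le M$,
$$ev=(v-M(1-e))_+-(-v-M(1-e))_+ .$$

*Matching.* The indicator that a Boolean string $e$ equals a fixed string $e^\circ$ is
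$$\Big(1-\sum_{j:\,e^\circ_j=0}e_j-\sum_{j:\,e^\circ_j=1}(1-e_j)\Big)_+ .$$

*Binary digits.* Define $D_J:\mathbb R\to[0,1]^J$ by $D_J(t_0)=(e_1,\dots,e_J)$, where
$$e_j=\operatorname{clip}\big(1+2(t_{j-1}-2^{J-j})\big),\qquad t_j=t_{j-1}-2^{J-j}e_j .$$
This takes $O(J)$ layers and registers, with weights $O(2^J)$. If $t_0\in[i,i+\frac12]$ for an integer $0\le i<2^J$, then $D_J(t_0)$ is the binary expansion of $i$. Indeed, by induction, $t_{j-1}\ge2^{J-j}$ when the $j$-th digit is $1$, and $t_{j-1}\le2^{J-j}-\frac12$ when it is $0$.

**Step 2: waves.** For $k\neq0$, the multiplier equal to $\frac12$ at $\pm k$ and zero elsewhere maps $u$ to $|\hat u(k)|\cos(2\pi k\cdot x+\arg\hat u(k))$. The positive part of this function has mean $|\hat u(k)|/\pi$. Also $|\hat u(0)|=|\langle u\rangle|$. So $O(1)$ layers compute the scalars $\tau$ and $\chi$, together with scalars $r_i$ and registers
$$g_i(x)=r_i\cos\theta_i(x),\qquad \theta_i(x)\equiv2\pi k_i\cdot x+\phi_i\pmod{2\pi},\qquad 1\le i\le d .$$
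For constant biases we take $r_i=\lambda|\hat u(k_i)|$ and $\phi_i=\arg\hat u(k_i)$. For variable biases we take $k_i$ to be the standard basis vectors, $r_i=2$ and $\phi_i=0$, and supply $g_i$ as a bias.

We take each $\theta_i$ in $(-\pi,\pi]$. Since the $k_i$ are linearly independent, $\theta(x)$ is uniform on $(-\pi,\pi]^d$ when $x$ is uniform. If $\chi(u)>0$, then $1\le r_i\le R_1$ for a constant $R_1$.

**Step 3: the address.** Compute $\xi=(\tau-s)/h$ by $T$ multiplications by $h^{-1/T}\le2^q$. With $J=\log_2N$, compute $e=D_J(\xi)$ and
$$\Delta_0=\Big|\xi-\tfrac14-\sum_j2^{J-j}e_j\Big|+\sum_j2^{J-j}\min\{e_j,1-e_j\},\qquad H=\operatorname{clip}(2-8\Delta_0).$$
Rounding $e$ to a Boolean string shows that $\Delta_0\ge|\xi-\frac14-i|$ for some integer $0\le i<N$. So $H>0$ implies $\xi\in(i,i+\frac12)$. On any such interval, $e$ is the binary expansion of $i$ and $\Delta_0=|\xi-\frac14-i|$. Hence for every $u$,
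$$H=\sum_{i=0}^{N-1}\omega(\xi-i).$$

The network will output $\min\{o_+,H,\chi\}$ for a register $o$. This is zero if $H=0$ or $\chi=0$, whatever $o$ is. So we may assume that $\chi>0$ and $\xi\in(i,i+\frac12)$ with $0\le i<N$, and it remains to compute $o=y_i$.

Define the set of frequencies
$$\Lambda=\Big\{\textstyle\sum_{l=1}^d a_lk_l:\ a\in\{1,\dots,\nu\}^d\Big\}.$$
It has $M$ elements, each of norm $O(\nu)$, and it is disjoint from $-\Lambda$. Splitting the binary digits into groups identifies the table indices with tuples
$$(k,\ell,c,c',t,j)\in\Lambda\times[T]\times[w]\times[w]\times[T]\times[q].$$
Stars will mark the tuple of the current index $i$. By matching, we can test any of its components against fixed values.

**Step 4: a wave of frequency $k^*$.** Let $\delta_0=(3d\nu)^{-2}$ and compute the bump
$$\Phi=\Big(\delta_0-\sum_{l=1}^d(r_l-g_l)\Big)_+ .$$
We use $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$.

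If all $|\theta_l|\le\sqrt{\delta_0/(dR_1)}$, then $\Phi\ge\delta_0/2$. Thus $\langle\Phi\rangle\ge\nu^{-d-2}/C$, and also $\langle\Phi\rangle\le\delta_0\le\frac19$.

Wherever $\Phi>0$, all $|\theta_l|\le\pi/(3d\nu)$. There $\cos(a\cdot\theta)\ge\frac12$ for every $a\in\{1,\dots,\nu\}^d$. So for $k=\sum_la_lk_l\in\Lambda$,
$$\tfrac12\langle\Phi\rangle\le\big|\langle\Phi\, e^{-\mathrm ia\cdot\theta}\rangle\big|=|\hat\Phi(k)|\le\langle\Phi\rangle .$$

For $S\subset\Lambda$, let $\Pi_S$ be the projection onto the frequencies in $S\cup-S$. Then $|\Pi_S\Phi|\le M$. Start from $\Pi_\Lambda\Phi$. Each of the $\log_2M$ digits encoding $k$ splits $\Lambda$ into two halves. For each digit in turn, project the current register onto both halves, and use gating to keep the half that contains $k^*$.

After $O(q)$ layers we hold $\psi=\Pi_{\{k^*\}}\Phi$, a cosine of amplitude $2|\hat\Phi(k^*)|\le1$. Compute the scalar
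$$A=\langle\psi_+\rangle=\tfrac2\pi|\hat\Phi(k^*)|\in[A_0,1],\qquad A_0=\nu^{-d-2}/C .$$

**Step 5: reading one weight.** Pack the table into the numbers
$$z(k,\ell,c,c')=\sum_{t=1}^T\sum_{j=1}^q y_{(k,\ell,c,c',t,j)}\,4^{-(t-1)q-j}\in[0,\tfrac13].$$
Create the $w$ registers $X_{c'}=\mathbb 1[c'=c'^*]\,\psi$ and an accumulator equal to zero. Then run $T$ blocks of $O(1)$ layers.

Block $\ell$ applies to $X$ the multiplier with entries $R(\pm k)_{cc'}=z(k,\ell,c,c')$ for $k\in\Lambda$, and zero at other frequencies. Its $c$-th output is $z(k^*,\ell,c,c'^*)\psi$. Gate this output by $\mathbb 1[(\ell,c)=(\ell^*,c^*)]$ and add it to the accumulator.

At the end the accumulator holds $z^*\psi$, where $z^*=z(k^*,\ell^*,c^*,c'^*)$. Since $z^*\ge0$, the mean of its positive part is $Z=Az^*$.

**Step 6: reading one digit.** Compute $\zeta(x)=D_q(2^qg_1(x))$ once and keep it. On $(0,1)$, the law of $g_1$ has density
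$$\frac1{\pi\sqrt{r_1^2-v^2}}\ge\frac1{\pi R_1}.$$
So $\zeta$ takes each Boolean value on a set of measure at least $\mu=2^{-q-1}/(\pi R_1)$.

Apply Lemma 5.2 a total of $T$ times, replacing $Z$ by $Z'$ each time. Round $t$ produces the $q$ entries $y_{(k^*,\ell^*,c^*,c'^*,t,j)}$ with $j\in[q]$. Gate them by $\mathbb 1[(t,j)=(t^*,j^*)]$ and add them to a register $o$ that starts at zero. At the end $o=y_i$.

**Cost.** At any time there are $O(w+q)=O(w)$ registers. The depth is $O(T+q)=O(T)$ and the cutoff is $O(\nu)$. Since $N\le2^{3q}$ and $\nu^{d+2}\le2^{3q}$, all weights are at most $2^{O(q)}$. This proves the first claim.

For the second, let $w=T=q$ be the largest power of two not exceeding $m/C_1$. Let $\nu$ be the largest not exceeding $\lfloor m^{1/d}\rfloor/C_1$. For large $m$ we have $wT\nu^d\le m^3\le2^q$. Moreover $\nu^dw^2T^2q\asymp m^6$ and $qT\asymp m^2$. ∎

#### 5.1.4 Proof of Lemma 5.4

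Fix $m'\ge1$, and run the networks with $m\le m'/2$ in parallel. Their widths add up to at most $m'$. Hidden states are nonnegative, so the depths can be equalized with identity layers. The factors $c_\alpha m^{-\alpha}\le1$ go into the output map. So this partial sum, which is zero if empty, lies in $\mathcal N_{m'}$.

The remaining terms have total norm at most
$$c_\alpha\frac{(2/m')^\alpha}{1-2^{-\alpha}}=(m')^{-\alpha}.$$
The case $m'=1$ also shows that the whole sum has norm at most $1$. ∎

#### 5.1.5 Proof of Lemma 5.5

Let $\rho_n$ be the empirical measure. By Lemma 5.1, take an $\epsilon_j$-cover $\mathcal F_j$ of $U^\alpha$ with $\log|\mathcal F_j|\le C\epsilon_j^{-6/\alpha}$. Put
$$t_j=\frac8n\big(2\log|\mathcal F_j|+(j+2)\log2\big)\le \frac{C\epsilon_j^{-6/\alpha}}n .$$
For $f',g'\in\mathcal F_j$, let $S=\{u:\|f'(u)-g'(u)\|_V>3\epsilon_j\}$. Chernoff's bound gives
$$\mathbb P\big(\rho_n(S)<\rho(S)/2\big)\le e^{-n\rho(S)/8}.$$
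Take a union bound over all $j$ and all pairs with $\rho(S)\ge t_j$. With probability at least $1-\sum_j2^{-j-2}=\frac12$, every pair at every scale satisfies $\rho(S)\le2\rho_n(S)+t_j$.

Given $f,g\in U^\alpha$, put $X(u)=\|f(u)-g(u)\|_V\le2$, and let $f',g'$ be nearest points of $\mathcal F_j$. Then $\{X>5\epsilon_j\}\subset S\subset\{X>\epsilon_j\}$, so
$$\rho(X>5\epsilon_j)\le2\rho_n(X>\epsilon_j)+\min\{1,t_j\}.$$
Multiply by $(10\epsilon_j)^p$ and sum over those $j$ with $5\epsilon_j<\|f-g\|_\infty$. Inequality (2) follows from the pointwise bounds
$$X^p\le\sum_j(10\epsilon_j)^p\,\mathbb 1[X>5\epsilon_j],\qquad\sum_j\epsilon_j^p\,\mathbb 1[X>\epsilon_j]\le2X^p .\qquad∎$$

## 6 Proofs of the Main Theorems

### 6.1 Proof of Theorem 4.1

**(a)** Operators that realize different label vectors are at distance at least $1$. So $2^{\mathrm{Cap}}$ is at most the size of a $\frac13$-cover, and Lemma 5.1 gives the upperbound.

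For the lowerbound, let $w',T,\nu,q$ be the largest powers of two not exceeding $w/C_1$, $L/C_1$, $\kappa/C_1$ and $(\log B)/C_1$ respectively. For large $C_0$ they satisfy the hypotheses of Lemma 5.3, and $T\ge3$. Use tables with $N=\nu^d(w')^2T^2q$, $s=0$ and $h=1/N\ge2^{-3q}$. By (1) every plateau is nonempty. Choosing one input from each gives $\mathrm{Cap}\ge N\asymp\kappa^dw^2L^2\log B$.

**(b)** The lowerbound on $E(m,n)$ follows the argument of Mukherjee & Roy (2024). Let $t_\Psi(u)$ be $\langle\Psi(u)\rangle$ truncated to $[-1,1]$. Then
$$\|\Psi(u_i)-z_i\mathbf 1\|_V^2\ge(t_\Psi(u_i)-z_i)^2\ge1-2z_it_\Psi(u_i).$$
Pass to an $\epsilon$-cover $\mathcal F$ of $\mathcal N_m$. The maximal inequality for Rademacher sums and Lemma 5.1 give
$$E(m,n)\ge1-2\epsilon-2\sqrt{\frac{2\log|\mathcal F|}{n}}\ge1-2\epsilon-C\sqrt{\frac{m^4(m^2+\log(1/\epsilon))}n}.$$
Taking $\epsilon=\epsilon_0/8$ and $m\le cn^{1/6}$ proves the first assertion.

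If $m\ge Cn^{1/6}$, then $\mathcal N_m$ contains all tables with $N=4n$, $s=0$ and $h=1/N$. At least $2n$ of the cells have mass at most $1/(2n)$. Call a cell *good* if it contains exactly one sample, and that sample lies in the plateau and has label $+1$. By (1), each of these $2n$ cells is good with probability at least
$$n\cdot\frac{c_0}{16n}\cdot\Big(1-\frac1{2n}\Big)^{n-1}\cdot\frac12\ge\frac{c_0}{64}.$$
The table with entry $1$ exactly on the good cells has loss $0$ at their samples and loss $1$ at all other samples. Hence $E(m,n)\le1-c_0/32$. ∎

### 6.2 Proof of Theorem 4.2

**Lowerbounds.** Let $u_1,\dots,u_n$ be the points that a method queries when the target is $0$. If $f\in U^\alpha$ vanishes at these points, the method has error at least $\|f\|_p/2$ on $f$ or on $0$. We construct such an $f$.

Let $n'\in[2n,4n)$ be a power of two, and split $[0,1)$ into $n'$ half-open intervals of length $h=1/n'$. Call an interval *free* if it contains no $\tau(u_i)$. At least half are free.

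Let $\mathcal D$ be the set of powers of two between $C\sqrt{\log n}$ and $n^{1/6}$. Choose $C$ so that every $m\in\mathcal D$ has $m\ge m_0$ and $h\ge2^{-c_1m^2}$.

For $m\in\mathcal D$, let $N$ be the largest power of two not exceeding $c_1m^6$. Then $N$ divides $n'$. Partition the intervals into blocks of $N$ consecutive ones. In some block, at least half of the intervals are free. Let $f^{(m)}$ be the table on that block with entry $1$ exactly on the free intervals. It vanishes at every $u_i$, and it lies in $\mathcal N_m$ by Lemma 5.3. By (1), $\|f^{(m)}\|_p^p\ge cm^6/n$.

By Lemma 5.4, $f=c_\alpha\sum_{m\in\mathcal D}m^{-\alpha}f^{(m)}$ belongs to $U^\alpha$. The values of all summands are nonnegative multiples of $\mathbf 1$, so
$$\|f\|_p^p\ge\frac cn\sum_{m\in\mathcal D}m^{6-\alpha p}\asymp\begin{cases}n^{-\alpha p/6},&\alpha p<6,\\ n^{-1}\log n,&\alpha p=6,\\ n^{-1}(\log n)^{-(\alpha p-6)/2},&\alpha p>6.\end{cases}$$

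**Upperbounds.** Sample at points for which (2) holds, and return any $g\in U^\alpha$ that matches the data. The first term of (2) vanishes. Splitting the second at $\epsilon_j=n^{-\alpha/6}$ gives
$$\sum_{j\ge0}\epsilon_j^p\min\Big\{1,\frac{\epsilon_j^{-6/\alpha}}n\Big\}\le C\begin{cases}n^{-\alpha p/6},&\alpha p<6,\\ n^{-1}\log n,&\alpha p=6,\\ n^{-1},&\alpha p>6.\end{cases} \tag{4}$$

It remains to gain the logarithm when $\alpha p>6$. For $\epsilon=C(\log n)^{-\alpha/6}$ with $C$ large, Lemma 5.1 gives an $\epsilon$-cover of $U^\alpha$ with at most $n^{1/3}$ elements. For each pair in the cover, sample at a point where the pair is farthest apart. This uses at most $n^{2/3}\le n/2$ samples.

If $f$ and $g$ agree at these points, their nearest cover elements are within $2\epsilon$ of each other. So $\|f-g\|_\infty\le4\epsilon$. Use the remaining samples for (2). Only scales $\epsilon_j<\epsilon$ now contribute, and
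$$\|f-g\|_p^p\le C\epsilon^{p-6/\alpha}/n\le Cn^{-1}(\log n)^{-(\alpha p-6)/6}.\qquad∎$$

### 6.3 Proof of Theorem 4.3

**Upperbounds.** Fix points for which (2) holds with $p=2$, and let $|\cdot|_n$ be the empirical $L^2$ seminorm. Let $\mathcal F\subset U^\alpha$ be the $\delta$-cover from Lemma 5.1. Let $\hat f$ be the least squares fit over $\mathcal F$, and let $g_0\in\mathcal F$ be within $\delta$ of the target $f$. Comparing the losses of $\hat f$ and $g_0$ gives
$$|\hat f-f|_n^2\le\delta^2+\frac{2\sigma}n\sum_i\big(\eta_i,(\hat f-g_0)(u_i)\big)_V\le\delta^2+\frac{2\sigma\Gamma}{\sqrt n}\big(|\hat f-f|_n+\delta\big),$$
where, with $0/0=0$,
$$\Gamma=\max_{g\in\mathcal F}\frac{\big|\sum_i(\eta_i,(g-g_0)(u_i))_V\big|}{\sqrt n\,|g-g_0|_n}.$$
This is the maximum modulus of $|\mathcal F|$ centered Gaussians of variance at most $\|\Sigma\|$. So $\mathbb E\Gamma^2\le C\delta^{-6/\alpha}$, and
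$$\mathbb E|\hat f-f|_n^2\le C\big(\delta^2+\sigma^2\delta^{-6/\alpha}/n\big)\le C\delta^2 .$$
Applying (2) and (4) to $f$ and $\hat f$ proves the upperbounds.

**Lowerbounds.** The two targets $0$ and $f$ of Section 6.2 also give identically distributed noisy data. So $\tilde s_n(\sigma)\ge cs_{n,2}$ for $\alpha\le3$. It remains to show that $\tilde s_n(\sigma)\ge c\delta$, which we do by Assouad's method.

Let $m=\lceil C_2(n/\sigma^2)^{1/(2\alpha+6)}\rceil$, with $C_2\ge m_0$ a large constant. Consider the tables with $N=\lfloor c_1m^6\rfloor$, $s=0$ and $h=1/N$. Each operator $m^{-\alpha}f_y$ lies in $\mathcal N_m$ and has norm at most $m^{-\alpha}$. It therefore lies in $U^\alpha$.

For any design, at least $N/2$ cells contain at most $2n/N$ sample points. Flip the entry of such a cell. By the Cameron–Martin formula, the Kullback–Leibler divergence between the two data distributions is at most
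$$\frac{2n}N\cdot\frac{m^{-2\alpha}\|\Sigma^{-1/2}\mathbf 1\|_V^2}{2\sigma^2}\le\frac12,$$
once $C_2$ is large. By Pinsker's inequality, their total variation distance is at most $\frac12$. So for uniformly random $y$, any estimator of this entry errs with probability at least $\frac14$.

Given an estimator $\hat f$, choose $\hat y_i\in\{0,1\}$ so that $m^{-\alpha}\hat y_i\mathbf 1$ is closest to $\hat f$ in $L^2(P_i,\rho;V)$. Let $D$ be the number of wrong entries, so that $\mathbb ED\ge N/8$. Each wrong entry contributes at least $m^{-2\alpha}\rho(P_i)/4$ to the squared error. By (1),
$$\mathbb E\|\hat f-m^{-\alpha}f_y\|_2\ge cm^{-\alpha}\,\mathbb E\sqrt{D/N}\ge cm^{-\alpha}\,\mathbb E[D/N]\ge c'\delta.\qquad∎$$

## 7 The Effect of a Grid

Implementations evaluate an FNO on the grid $(G^{-1}\mathbb Z/\mathbb Z)^d$, using the discrete Fourier transform. Let $\mathrm{Cap}_G$ be the capacity of this version, with inputs ranging over grid functions bounded by $2d+1$.

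**Proposition 7.1.** *Under the hypotheses of Theorem 4.1(a), with $C_0$ large and $G\ge(wL\kappa)^{C_0}$,*
$$\mathrm{Cap}_G\big(\mathrm{FNO}(w,L,\kappa,B)\big)\asymp\kappa^dw^2L^2\log\min\{B,G\}.$$

*Proof.* The proof of Lemma 5.1 is unchanged on the grid. This gives the upperbound with $\log B$.

For the upperbound with $\log G$ we count as in Bartlett et al. (2019). We use the fact that $S\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $2(2eSD/P)^P$ positivity patterns (Anthony & Bartlett, 1999, Theorem 8.3).

Let $P=O(\kappa^dw^2L)$ be the number of parameters, and suppose that $N\ge P$ inputs admit all labelings. Once the activation patterns of the earlier layers are fixed, the $NwG^d$ preactivations of a layer are polynomials of degree at most $L+2$ in the parameters. So are the $N$ output means minus $\frac12$. Hence
$$2^N\le L\Big(2\big(2eNwG^d(L+2)/P\big)^P\Big)^{L+1}.$$
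This gives $N\le CPL\log(wLG)\le CPL\log G$.

For the lowerbound, run the construction of Lemma 5.3 on the inputs $u=\tau+2\sum_l\cos(2\pi x_l)$ with $\tau\in[0,1]$. Choose the parameters as in Section 6.1, with $\min\{B,G\}$ in place of $B$ and with $C_1\ge7$. Then $G\ge2^{q+6}$.

Since $G>2\kappa$, the retained frequencies are distinct on the grid. So $\tau=\langle u\rangle$ and $g_l=2\cos(2\pi x_l)$ are computed exactly, and we may set $r_l=2$ and $\chi=1$. Three estimates in the construction used Lebesgue measure, and each survives up to a constant.

- For $a\le\frac12$, the interval $[-a,a]$ contains at least a fraction $a$ of the one-dimensional grid. So $\langle\Phi\rangle\ge c\nu^{-d-2}$.
- The wave $\psi$ has mean zero, mean square $2|\hat\Phi(k^*)|^2$ and modulus at most $2|\hat\Phi(k^*)|$. So $\frac12|\hat\Phi(k^*)|\le\langle\psi_+\rangle\le1$.
- Each Boolean value of $\zeta$ occurs on an $x_1$-interval of length at least $2^{-q-5}$. So it occurs on at least a fraction $2^{-q-6}$ of the grid.

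The rest of the construction is unchanged. ∎

Thus FNOs of size $m$ have capacity of order $m^5\log m$ on sufficiently fine grids of polynomial size. They reach order $m^6$ only at exponential resolution.

## 8 Discussion

For FNOs, the limit on fitting noise that comes from covering the weights is attained, and it determines the sample complexity of their approximation class. The loss of rate for small $\alpha$ is intrinsic, and the exponent reaches $1/2$ at $\alpha=3$. The hard operators use weights with order $m^2$ significant digits and exact integration. The definition of the class permits both, and Proposition 7.1 measures how much of the capacity depends on the second.

Some questions remain. For $\alpha p>6$ we have determined the power of $n$, but the power of $\log n$ only to within a factor of three. We have not determined the capacity when $\log B$ is much larger than the width or the depth. Finally, our construction uses exact ReLU identities, and we do not know whether the same exponents hold for smooth activations.
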